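# Sharp Actuator Conditions for Directed Safe Coordination under Coupled Input Constraints, Unknown Drift, and Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which coupled actuator sets permit safe coordination over partially pinned digraphs with unknown time-varying weights. Each follower is a single integrator in $\mathbb R^n$ with a compact convex input set and an unknown drift in a convex body, and it measures only its aggregated relative position. Suppose that followers may be activated at any time and share no clock. Then some causal controller confines all rooted networks to one bounded corridor if and only if a joint facet condition holds for at most $2n$ directions, in which case a static law suffices. We also consider a network-dependent ultimate bound that tolerates small relative measurement errors. For identical controllers that settle under constant measurements, a weaker triangular condition is necessary, and its strict form is sufficient with a rate-limited input. When the input and drift sets are centered Euclidean balls, the critical ratio of their radii is exactly $\sqrt n$ in both problems.

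## I. Introduction

Safe coordination is possible only if the actuators can supply the motion that the constraints demand. For a single integrator that knows its position, an input set whose interior contains the drift set is enough. An inclusion of this kind also suffices for decentralized control of flow networks [1]. For a known state, the joint feasibility of several barrier inequalities can be tested by duality [2], [3]. A follower in a partially pinned network, however, does not know which constraint is about to become active.

Sinha, Gopikannan, and Kumar [4] keep scalar agents in a moving corridor over a fixed rooted digraph. They generate the physical input dynamically and certify safety by comparing two one-sided demands with the two actuator limits. Their certificate rests on row-stochasticity and needs no spectral information. They treat planar motion one axis at a time, and leave open coupled polyhedral constraints, the joint feasibility of their facets, and the information these require.

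Other work addresses parts of this question. Consensus and containment under time-varying weights are well understood without input bounds [5], [6]. General input sets have been treated without drift [7], and bounded inputs with disturbances have been treated for scalar agents [8]. Direction-preserving and componentwise signum protocols are compared in [9]. Coupled gradient-type actuation on fixed undirected graphs is considered in [10], and shared reference directions relax the convex-hull condition for agreement in [11]. To our knowledge, no earlier result characterizes the coupled actuator sets that can withstand a given drift under time-varying directed interaction.

We give such a characterization, with four contributions: (i) a joint facet condition is necessary and sufficient for a corridor independent of the network, among all causal controllers of followers that may be activated at any time; (ii) a triangular condition is necessary, and in strict form sufficient, for a robust ultimate bound on each network, among identical controllers that settle under constant measurements; (iii) for centered Euclidean balls both conditions require an input bound $\sqrt n$ times the drift bound, so axis-by-axis design is optimal in these classes; and (iv) in the plane, for one follower type, the first condition says that a triangle or parallelogram fits between the drift and input sets, while the second also admits trapezoids.

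Our information pattern differs from that of [4]. Followers know neither the corridor nor their own positions, and they receive no messages. The lower bounds use independent drifts and time-varying weights, and are not claimed for constant weights. We borrow the extremal-agent argument of [5], indistinguishability arguments from distributed computing [12], and weighted maximum norms [13]. Lemma 2 is modeled on Reay's layered decomposition of positive bases [14].

## II. Problem Formulation

Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ its closed unit ball, and $h_S(p)=\max_{s\in S}p^\top s$. A *convex body* is a compact convex set with nonempty interior. Vectors *positively span* $\mathbb R^n$ if every vector is a nonnegative combination of them.

A network consists of informed agents, which remain in a prescribed set, and followers with dynamics

$$\dot x_i=u_i-d_i,\qquad u_i(t)\in\mathcal U,\quad d_i(t)\in\mathcal D.\tag{1}$$

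The drifts $d_i$ are unknown measurable functions and may differ among followers.

**Assumption 1.** The set $\mathcal U\subset\mathbb R^n$ is nonempty, compact, and convex, and $\mathcal D$ is a convex body.

We fix $d^\circ\in\operatorname{int}\mathcal D$ and a bound $M$ on all speeds $|u-d|$. Follower $i$ measures only the consensus field

$$\beta_i=\sum_j a_{ij}(t)(x_j-x_i).\tag{2}$$

The weights are unknown, nonnegative, measurable, and locally bounded. A positive $a_{ij}(t)$ is an edge from $j$ to $i$.

A controller is described by its input–output behavior. A *realization* is a nonempty set of pairs $(\beta,u)$ of measurable functions on intervals $[0,T]$, $T\ge0$, with $u(t)\in\mathcal U$. It is closed under restriction to initial subintervals, and every pair can be prolonged for any duration under any constant value of $\beta$. Time is counted from the follower's activation. This definition covers causal controllers with arbitrary memory. If the response is not unique, a guarantee must hold for every response.

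A realization is *settling* if there are a map $\phi:\mathbb R^n\to\mathcal U$ and a nondecreasing function $\varrho$, with $\varrho(T)/T\to0$ as $T\to\infty$, such that

$$\Big|\int_I\big(u(t)-\phi(e)\big)\,dt\Big|\le\varrho(|I|)\tag{3}$$

whenever $\beta\equiv e$ on an interval $I$. Every static map is settling, with no regularity required. So is every static map followed by a stable first-order lag.

The first problem allows finitely many follower types $\theta$. Each type has its own realization and its own sets $(\mathcal U_\theta,\mathcal D_\theta)$ satisfying Assumption 1. Fix a convex body $\Omega_0$ with $0\in\operatorname{int}\Omega_0$. An *execution* is a closed-loop solution on some interval $[0,T]$, with finitely many agents, such that:

- informed agents follow absolutely continuous paths in $\Omega_0$;
- each follower is activated at some time at some point of $\Omega_0$;
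- edges join active agents only, and at almost every time each active follower is reachable from an informed agent.

**Problem 1 (Network-independent corridor).** Find realizations and a bounded set $\Omega$ that contains every agent in every execution.

The second problem has one follower type and one informed agent, fixed at $x_0=0$. Followers $1,\dots,N$ start at time zero from arbitrary positions. The digraph is fixed, and every follower is reachable from node $0$. The realization receives a measurement $\hat\beta_i$ in place of $\beta_i$. For all in-neighbors $j,l$ of $i$, we require

$$1\le a_{ij}(t)\le\kappa\,a_{il}(t),\qquad|\hat\beta_i-\beta_i|\le\eta|\beta_i|.\tag{4}$$

**Problem 2 (Robust coordination on each network).** Find a settling realization with the following property. For every such digraph and every $\kappa\ge1$, there are $\eta>0$ and $\rho<\infty$ such that all solutions on $[0,\infty)$ satisfying (4) obey $\limsup_{t\to\infty}\max_i|x_i(t)|\le\rho$.

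## III. Main Results

We say that an input $u$ *secures* a vector $p$ if $p^\top u\ge h_{\mathcal D}(p)$. Under such an input, no drift can decrease $p^\top x$. Since $h_{\mathcal D}$ is subadditive, an input that secures several vectors also secures their sum.

**Condition (F) (Joint facets).** There are vectors $p_1,\dots,p_m$ that positively span $\mathbb R^n$ such that, for every type $\theta$ and every $e\in\mathbb R^n$,

$$\Phi_\theta(e):=\{u\in\mathcal U_\theta:\ p_k^\top u\ge h_{\mathcal D_\theta}(p_k)\text{ whenever }p_k^\top e>0\}\ne\varnothing.\tag{5}$$

A *ladder* of length $r$ is a list $p_1^\pm,\dots,p_r^\pm$ in which $p_1^+,\dots,p_r^+$ are linearly independent and

$$p_k^++p_k^-\in\operatorname{span}\{p_1^+,\dots,p_{k-1}^+\}.\tag{6}$$

A *corner* for a sign pattern $\sigma\in\{+,-\}^r$ is a point that secures $p_k^{\sigma_k}$ for every $k$.

**Condition (T) (Triangular).** For some ladder of length $n$, every sign pattern $\sigma$ has a corner $u_\sigma\in\mathcal U$. The condition holds *strictly* if all the securing inequalities are strict.

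In the coordinates $(p_k^+)^\top u$, condition (T) imposes two one-sided demands on each axis, and these may depend affinely on the earlier axes. For $n=1$, both conditions reduce to $\mathcal D\subset\mathcal U$, a pair of one-sided inequalities as in [4]. For given vectors and polyhedral sets, each condition amounts to finitely many linear programs.

We begin with the safety mechanism, which also covers moving facets.

**Proposition 1 (Moving polyhedral corridor).** *Let the informed agents follow absolutely continuous paths in $\Omega(t)=\{x:p_k^\top x\ge\xi_k(t),\ k=1,\dots,m\}$, where $\xi_k$ is absolutely continuous and $\dot\xi_k\le\nu_k$. Suppose that at almost every time each follower is reachable from an informed agent. Suppose also that, for some $\mu\ge0$, every follower $i$ of type $\theta$ satisfies*

$$p_k^\top\beta_i>0\ \Longrightarrow\ p_k^\top u_i\ge h_{\mathcal D_\theta}(p_k)+\nu_k+\mu.\tag{7}$$

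*Then, between activations, the violation $g_k=\max_i[\xi_k-p_k^\top x_i]_+$ satisfies $\dot g_k\le-\mu$ almost everywhere on $\{g_k>0\}$.*

*Proof.* At almost every time with $g_k>0$, we have $\dot g_k=\dot\xi_k-p_k^\top\dot x_i$ for every maximizing agent $i$. No informed agent is a maximizer, so by reachability some maximizer $i$ has an in-neighbor that is not one. All terms of $p_k^\top\beta_i$ are then nonnegative, and one is positive. Now (1) and (7) give the claim. ∎

Thus $\Omega(t)$ is invariant for every network. If $\mu>0$ and no follower is activated later, it is reached by time $\max_kg_k(0)/\mu$. When the $p_k$ positively span and the informed agents share a reference $x_{\mathrm c}(t)$, the choice $\xi_k=p_k^\top x_{\mathrm c}$ gives finite-time consensus.

**Theorem 1 (Network-independent corridor).** *Under Assumption 1, Problem 1 is solvable if and only if (F) holds. In that case one can take $m\le2n$, the static realizations $u_i\in\Phi_\theta(\beta_i)$, and*

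$$\Omega=\{x:\ p_k^\top x\ge\textstyle\min_{y\in\Omega_0}p_k^\top y,\ k=1,\dots,m\}.$$

*Proof.* Suppose that (F) holds. It passes to any positively spanning subfamily, and a minimal such family has at most $2n$ members [15]. The maps $\Phi_\theta$ have closed graphs and nonempty compact convex values, so the closed-loop inclusion has complete solutions [16]. Proposition 1 with $\nu_k=\mu=0$ keeps all agents in the bounded set $\Omega$.

Conversely, suppose that some realizations solve Problem 1. We use only executions in which the informed agents are stationary and each follower's weights sum to one. Let $S$ be the set of all positions that occur in these executions, and let $K=\overline{\operatorname{conv}}\,S$. Then $\Omega_0\subset K\subset R\mathbb B$ for some $R$.

A signal $\beta$ can be presented to a follower at $x$ whenever $x+\beta$ lies in the convex hull of other agents. The convex coefficients of least norm provide measurable weights.

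*Step 1: Filling $K$ with agents.* Executions can be delayed, and several can be run side by side. They can also be prolonged indefinitely. To do so, add informed agents whose convex hull contains a ball $r_0\mathbb B$. On consecutive intervals $[t_l,t_l+r_0/M]$, connect each follower only to these agents and present the constant signal $-x_i(t_l)$. This is possible because $x_i(t)-x_i(t_l)\in r_0\mathbb B$.

Fix $s\in(0,1)$ and $T>0$. Choose $\delta>0$ and finitely many points of $S$ whose convex hull contains $sK+\delta\mathbb B$. Each point is visited in some execution. For a large $t_0$, run finitely many delayed and prolonged copies of that execution, with visits at times $t_0,\ t_0+\delta/M,\ t_0+2\delta/M,\dots$. Throughout $[t_0,t_0+T]$, each chosen point then has an active agent within distance $\delta$. Hence the convex hull of the agents contains $sK$ on this interval.

Activating one more follower at time $t_0$ yields the following property.

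(P) *Let $(\beta,u)$ belong to the realization of type $\theta$ on $[0,T]$. Let $\dot x=u-d$ with $x(0)=0$ and $d(t)\in\mathcal D_\theta$. If $x(t)+\beta(t)$ stays in a compact subset of $\operatorname{int}K$, then $x(T)\in K$.*

*Step 2: One history for many positions.* Fix a type, drop its index, and fix $s\in(0,1)$. Choose $T_0$ with $d^\circ+(R/T_0)\mathbb B\subset\mathcal D$. Choose a grid $\{t_l\}$ on $[0,T_0]$ whose mesh $\tau_0$ satisfies $sK+M\tau_0\mathbb B\subset\operatorname{int}K$. Construct one pair $(\beta,u)$ recursively by

$$c(0)=0,\qquad\dot c=u-d^\circ,\qquad\beta=-c(t_l)\ \text{ on }[t_l,t_{l+1}).$$

For $y\in K$, the drift $d^\circ-sy/T_0$ is admissible. With this same pair it produces

$$x_y(t)=c(t)+\frac{st}{T_0}\,y,\qquad x_y(t)+\beta(t)\in sK+M\tau_0\mathbb B.$$

By (P), $c(T_0)+sK\subset K$. Comparing support functions gives $c(T_0)\in(1-s)K$, and therefore

$$|x_y(T_0)-y|\le2R(1-s)\qquad\text{for all }y\in K.\tag{8}$$

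After this single measurement history, the follower may thus be near any point of $K$.

*Step 3: Testing several facets at once.* A convex body is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [17, Thm. 18.8]. Since $K$ is bounded, finitely many of the corresponding inner unit normals $p_1,\dots,p_m$ positively span $\mathbb R^n$. Let $y_1,\dots,y_m$ be the boundary points. These choices do not depend on the type.

Fix $e$ and let $J=\{k:p_k^\top e>0\}$. The tangent cone at $y_k$ is a half-space, and (5) is unchanged by positive scaling of $e$. We may therefore assume that $y_k+e+2M\tau\mathbb B\subset\operatorname{int}K$ for all $k\in J$ and some $\tau>0$.

Take $s$ with $2R(1-s)\le M\tau$, and prolong the pair of Step 2 by $\beta\equiv e$ for a time $\tau$. Let $u^*\in\mathcal U$ be the mean input during this prolongation. For $k\in J$, continue $x_{y_k}$ with a constant drift satisfying $p_k^\top d=h_{\mathcal D}(p_k)$. By (8), property (P) applies, so the final position lies in $K$. Consequently,

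$$\tau\big(p_k^\top u^*-h_{\mathcal D}(p_k)\big)\ge-2R(1-s),\qquad k\in J.\tag{9}$$

The vector $u^*$ is the same for all $k\in J$. Letting $s\to1$ with $\tau$ fixed, any limit point of $u^*$ belongs to $\Phi_\theta(e)$. ∎

*Remark 1.* No realization with a rate limit $|\dot u|\le C$ solves Problem 1. Indeed, (9) with $e=p_k$ would give $p_k^\top u(T_0)\ge h_{\mathcal D}(p_k)-C\tau-2R(1-s)/\tau$ for every $k$. Letting $s\to1$ and then $\tau\to0$ gives one input that secures all $p_k$. But $\sum_k\lambda_kp_k=0$ for some positive $\lambda_k$, whereas $\sum_k\lambda_kh_{\mathcal D}(p_k)>0$. For rate-limited actuators the bound must therefore depend on the network, as it may in Problem 2.

The solution of Problem 2 uses two lemmas on ladders.

**Lemma 1.** *Consider a ladder of length $r$ with a corner $u_\sigma$ for every sign pattern, and let $V=\{p_1^+,\dots,p_r^+\}^\perp$.*

*(a) If $(p_k^\pm)^\top z\le h_{\mathcal D}(p_k^\pm)$ for all $k$ and both signs, then some convex combination $\sum_\sigma w_\sigma u_\sigma$ lies in $z+V$.*

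*(b) If $\mathcal D=\bar d\,\mathbb B$, then $\max_\sigma|u_\sigma|\ge\bar d\sqrt r$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. For each sign $s$, the corners with $\sigma_r=s$ have a convex combination $u^s$ such that $u^s-z$ is orthogonal to $p_1^+,\dots,p_{r-1}^+$. The point $u^s$ secures $p_r^s$. By (6),

$$(p_r^+)^\top(u^+-z)\ge0,\qquad(p_r^+)^\top(u^--z)=-(p_r^-)^\top(u^--z)\le0.$$

A suitable convex combination of $u^+$ and $u^-$ proves (a).

For (b), run this construction with $z=0$, and let $f_1,\dots,f_r$ be the Gram–Schmidt orthonormalization of the $p_k^+$. Since $u^s$ is orthogonal to $f_1,\dots,f_{r-1}$,

$$\bar d\,|p_r^s|\le(p_r^s)^\top u^s\le|p_r^s|\,|f_r^\top u^s|.$$

Jensen's inequality, applied to each of the two groups of corners, gives $\sum_\sigma w_\sigma(f_r^\top u_\sigma)^2\ge\bar d^2$. By induction, the same bound for $f_k$ with $k<r$ holds in each group, and hence in their mixture. Summing over $k$ gives $\sum_\sigma w_\sigma|u_\sigma|^2\ge r\bar d^2$. ∎

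Let $F$ be a set-valued map on $\mathbb R^n$ with closed graph and nonempty values in $\mathcal U$. A subspace $V$ is *resolved* if it is the orthogonal complement of a ladder such that, for every $e\in V$, the set $F(e)$ contains a corner for every sign pattern. A *barrier* for $V$ is a vector $b\notin V^\perp$ that is secured by every $u\in F(e)$ whenever $e\in V$ and $b^\top e>0$.

**Lemma 2.** *Suppose that, for every resolved $V\ne\{0\}$, some nonempty finite family of barriers has a positive combination in $V^\perp$. Then (T) holds.*

*Proof.* The empty ladder resolves $\mathbb R^n$, and (T) holds if $\{0\}$ is resolved. It suffices to find a resolved proper subspace of any resolved $V\ne\{0\}$.

Take a minimal family $b_0,\dots,b_m$ as in the hypothesis, scaled so that $\sum_kb_k\in V^\perp$. Then $m\ge1$. Any $m$ of these vectors are linearly independent modulo $V^\perp$, since a dependence among them could be used to shrink the family. Append to the ladder of $V$ the vectors

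$$\tilde p_i^+=b_i,\qquad\tilde p_i^-=b_0+\sum_{k>i}b_k,\qquad i=1,\dots,m.$$

The longer list satisfies (6). Its orthogonal complement is $V'=V\cap\{b_0,\dots,b_m\}^\perp$.

Fix $e\in V'$, a pattern $\sigma$ for the old vectors, and a pattern $\tilde\sigma$ for the new ones. Let $j$ be the first index with $\tilde\sigma_j=-$, or let $j=0$ if there is none. Each $\tilde p_i^{\tilde\sigma_i}$ is then a sum of vectors $b_k$ with $k\ne j$.

Choose $e'\in V$ with $b_k^\top e'>0$ for all $k\ne j$. For $\delta>0$, the set $F(e+\delta e')$ contains a corner for $\sigma$. This point secures all $b_k$ with $k\ne j$, so it is a corner for $(\sigma,\tilde\sigma)$. A limit point as $\delta\to0$ is such a corner in $F(e)$. Thus $V'$ is resolved. ∎

Given corners as in (T) and a parameter $\varepsilon>0$, we generate the physical input from any $u_i(0)\in\mathcal U$ by

$$\varepsilon\dot u_i=\phi(\hat\beta_i)-u_i,\qquad\phi(\beta)=\sum_\sigma u_\sigma\prod_{k=1}^n\frac{1+\sigma_k\operatorname{sat}\big((p_k^+)^\top\beta/\varepsilon\big)}2,\tag{10}$$

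where $\operatorname{sat}$ clips to $[-1,1]$. The command $\phi$ is Lipschitz and takes values in $\mathcal U$. Hence $u_i(t)\in\mathcal U$ and $|\dot u_i|\le\operatorname{diam}(\mathcal U)/\varepsilon$, and the realization is settling.

**Theorem 2 (Robust coordination on each network).** *Let Assumption 1 hold.*

*(a) If Problem 2 is solvable, then (T) holds.*

*(b) If (T) holds strictly, then (10) solves Problem 2 for every $\varepsilon>0$. More precisely, for each $N$ and $\kappa$ there are $\eta,C_0>0$, independent of $\varepsilon$, such that all solutions satisfying (4) obey*

$$\sup_{t\ge0}\max_i|x_i(t)|\le C_0\big(\max_i|x_i(0)|+\varepsilon\big),\qquad\limsup_{t\to\infty}\max_i|x_i(t)|\le C_0\varepsilon.$$

*Proof.* Steps 1–5 prove (a), and Step 6 proves (b).

Let a realization satisfying (3) solve Problem 2. For $e\ne0$, let $F(e)$ be the set of all limits of $\phi(\zeta)$ along sequences with $|\zeta|\to\infty$ and $\zeta/|\zeta|\to e/|e|$. Set $F(0)=\mathcal U$. This map has nonempty values and a closed graph. We fix a resolved $V\ne\{0\}$ and verify the hypothesis of Lemma 2. Lemma 1(a) gives

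$$\operatorname{conv}F(e)\cap(d^\circ+V)\ne\varnothing\qquad\text{for all }e\in V.\tag{11}$$

For a unit vector $q\in V$, define

$$G(q)=\operatorname{conv}\bigcup\{F(e):e\in V,\ q^\top e>0\}-\operatorname{int}\mathcal D.$$

This set is open and convex in $\mathbb R^n$, and it meets $V$ by (11).

*Step 1: Producing prescribed velocities.* A *mode* is a vector $v\in V$ together with a representation

$$v=\sum_{l=0}^nw_lu_l-d,\qquad u_l\in F(e_l),\quad d\in\operatorname{int}\mathcal D.$$

Here the $w_l$ are convex coefficients, and the *directions* $e_l$ are unit vectors of $V$. By Carathéodory's theorem, every $v\in V\cap G(q)$ is a mode whose directions satisfy $q^\top e_l>0$.

Choose $\iota>0$ with $d+\iota\mathbb B\subset\mathcal D$. Given any $\delta,\Lambda>0$, choose signals $\zeta_l$ with

$$|\zeta_l|\ge\Lambda,\qquad\big|\zeta_l/|\zeta_l|-e_l\big|\le\delta,\qquad|\phi(\zeta_l)-u_l|\le\iota/2.$$

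A *block* of length $T$ presents each $\zeta_l$ for a time $w_lT$. By (3), its mean input is within $\iota/2+(n+1)\varrho(T)/T$ of $\sum_lw_lu_l$. This error is at most $\iota$ for $T\ge T_0$, where $T_0$ depends only on $\iota$, $\varrho$, and $n$. A constant drift in $\mathcal D$ then makes the displacement over the block exactly $Tv$. Within the block, the follower stays within $2MT$ of the straight motion.

*Step 2: Inward modes exist.* We claim that for every unit $q\in V$, some $v\in V\cap G(q)$ has $q^\top v>0$. Suppose not, and start a single follower at $-Rq$.

Assume that a block starts at $x\in V$ with $q^\top x\le-R$. By (11), there is a mode $v$ with $d=d^\circ$ and all directions equal to $e=-x/|x|$. It lies in $G(q)$, so $q^\top v\le0$. Run this mode for the time $T_0$ associated with $d^\circ$, using $\Lambda=|x|$. The block again ends in $V\cap\{q^\top x\le-R\}$, so the construction continues forever.

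While $\zeta_l$ is presented, use the weight $a_{10}=|\zeta_l|/|x|\ge1$. Then $\big|\beta_1/|\zeta_l|-e\big|\le MT_0/R$. For any given $\eta$, condition (4) therefore holds when $\delta$ is small and $R$ is large. Taking also $R>\rho$ contradicts Problem 2 and proves the claim.

The mode velocities form a convex set that is open in $V$. By the claim, this set cannot be separated from the origin, so it contains a neighborhood of the origin in $V$. Every segment in $V$ can thus be traversed by a mode.

*Step 3: A formation that sustains itself.* Call a unit vector $q\in V$ *blocking* if $q^\top v\ge0$ for all $v\in V\cap G(q)$. Failure to block is witnessed by finitely many strict inequalities, so the blocking vectors form a compact set. Steps 3 and 4 show that its convex hull contains the origin.

Suppose it does not. Then some $g\in V$ satisfies $q^\top g>1$ for every blocking $q$. In these two steps, interiors and neighborhoods are relative to $V$. Put

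$$K=\operatorname{conv}\big(\{0\}\cup(g+\mathbb B\cap V)\big),\qquad\Sigma=\{g-q:\ q\in V,\ |q|=1,\ q^\top g\le1\}.$$

For a unit $q\in V$, the minimum of $q^\top x$ over $K$ is $\min\{0,q^\top g-1\}$. It is attained at the origin or on $\Sigma$, so $K=\operatorname{conv}(\{0\}\cup\Sigma)$.

A *loop* is a closed polygonal path in $V$ whose sides are traversed by modes, subject to one condition. From every point of a side, the ray in each direction of its mode must meet $\operatorname{int}K$.

Let $y=g-q\in\Sigma$. Since $q$ is not blocking, and by Step 2, there are modes $v^\pm$ with $q^\top v^-<0<q^\top v^+$ whose directions all satisfy $q^\top e_l>0$. The vector $q$ is the inner normal of the ball $g+\mathbb B\cap V$ at $y$. Hence the rays from $y$ along $-v^-$, $v^+$, and every $e_l$ enter $\operatorname{int}K$ immediately. The ray condition for the $e_l$ persists on a neighborhood of $y$.

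For a small $\tau>0$ and every $z$ sufficiently near $y$, it follows that

$$z-\tau v^-\ \to\ z\ \to\ z+\tau v^+\ \to\ z-\tau v^-$$

is a loop. Its last side lies in $\operatorname{int}K$ and is traversed by a mode from Step 2.

Thus every point in a neighborhood of the compact set $\Sigma$ lies on a loop. Choose finitely many such points whose convex hull contains a neighborhood of $\Sigma$. On each of their loops, place enough copies with equally spaced phases that one copy is always close to the chosen point. With $y_0=0$, this gives periodic paths $y_1,\dots,y_N$ such that

$$K\subset\operatorname{conv}\{y_0,y_1(t),\dots,y_N(t)\}\qquad\text{for all }t.\tag{12}$$

*Step 4: Realizing the formation on one network.* By compactness, there are a compact set $K'\subset\operatorname{int}K$ and numbers $0<\lambda_0\le\lambda_1$ with the following property. For each direction $e$ of the current mode of $y_i$, the point $z=y_i(t)+\lambda e$ lies in $K'$ for some piecewise constant $\lambda\in[\lambda_0,\lambda_1]$.

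Let $\bar y(t)$ be the centroid of all $N+1$ points. For a fixed small $\alpha>0$, the point $(z-\alpha\bar y)/(1-\alpha)$ lies in $K$. By (12), there are measurable convex coefficients $w_j$ with

$$\lambda e=\sum_{j=0}^Nw_j(y_j-y_i),\qquad w_j\ge\frac{\alpha}{N+1}=:\frac1\kappa.\tag{13}$$

Take the digraph in which each follower senses all other agents. Let $\eta$ and $\rho$ be supplied by Problem 2 for this digraph and this $\kappa$.

Consider the enlarged paths $Ry_i(t/R)$, which have the same velocities as before. One $T_0$ serves for their finitely many modes. For large $R$, every side, including the initial partial side, can be cut into blocks with lengths in $[T_0,2T_0]$. Step 1 produces trajectories with $|x_i(t)-Ry_i(t/R)|\le4MT_0$.

While follower $i$ receives the signal $\zeta$ associated with a direction $e$, set $a_{ij}=w_j|\zeta|/(R\lambda)$ for $j\ne i$. Then (13) gives

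$$\big|\beta_i/|\zeta|-e\big|\le\frac{8MT_0}{R\lambda_0}.$$

For small $\delta$, large $R$, and $\Lambda\ge\kappa R\lambda_1$, condition (4) holds with $\hat\beta_i=\zeta$. Since $K$ contains a unit ball of $V$, inclusion (12) gives $\max_i|x_i(t)|\ge R-4MT_0$ for all $t$. This exceeds $\rho$ for large $R$, a contradiction.

*Step 5: Blocking vectors yield barriers.* Let $q$ be blocking. The open convex set $G(q)$ is disjoint from the convex cone $H=\{v\in V:q^\top v<0\}$. Hence some $b$ satisfies $b^\top v\le0$ on $H$ and $b^\top v>0$ on $G(q)$.

The first inequality makes the projection of $b$ onto $V$ a nonnegative multiple of $q$. The multiple is positive because $G(q)$ meets $V$, and we scale it to one. The second inequality shows that $b$ is a barrier.

By Steps 3 and 4, some convex combination of blocking vectors is zero. The same combination of their barriers lies in $V^\perp$. Lemma 2 now proves (a).

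*Step 6: Sufficiency.* Let $\mu>0$ be the least slack in (T). The map in (10) satisfies

$$\pm(p_k^+)^\top\beta\ge\varepsilon\ \Longrightarrow\ (p_k^\pm)^\top\phi(\beta)\ge h_{\mathcal D}(p_k^\pm)+\mu.\tag{14}$$

Set $z_i=x_i+\varepsilon u_i$ and $z_0=0$, so that $\dot z_i=\phi(\hat\beta_i)-d_i$ for every follower.

Let $A_i=\sum_ja_{ij}\ge1$, $\bar a_{ij}=a_{ij}/A_i$, and $\gamma=1/(2N\kappa)$. By (4), $\bar a_{ij}\ge2\gamma$ on every edge. Let $\ell_i$ be the graph distance from node $0$ to $i$, and put $\omega_i=1-\gamma^{\ell_i}$. Then $\omega_0=0$, and $\omega_i\in[1/2,1)$ for followers. Each follower has an in-neighbor at distance $\ell_i-1$, so

$$\sum_j\bar a_{ij}(\omega_i-\omega_j)\ge2\gamma\cdot\gamma^{\ell_i-1}-\gamma^{\ell_i}\ge\gamma^N.\tag{15}$$

For $L\ge1$, define

$$W=\max_{i\ge1,\ k,\ s\in\{+,-\}}\frac{-(p_k^s)^\top z_i}{\omega_iL^k}.$$

It is nonnegative because $p_1^-=-p_1^+$. Below, $C\ge1$ denotes constants that depend only on the ladder and $\mathcal U$. Induction on $k$, using (6), gives

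$$|(p_k^++p_k^-)^\top z_j|\le CL^{k-1}W,\qquad|(p_k^+)^\top z_j|\le CL^kW,\qquad|z_j|\le CL^nW.\tag{16}$$

Let $(i,k,s)$ attain the maximum, and put $\chi=\sum_j\bar a_{ij}(z_j-z_i)$. By (15), $(p_k^s)^\top\chi\ge\gamma^NL^kW$. For $\eta\le1$, we also have $|\hat\beta_i/A_i-\chi|\le C(\eta L^nW+\varepsilon)$. Together with (16), these bounds yield

$$s\,(p_k^+)^\top\hat\beta_i/A_i\ge\big(\gamma^NL^k-CL^{k-1}-C\eta L^n\big)W-C\varepsilon.$$

Fix this $C$, and choose $L=(C+2)\gamma^{-N}$ and $\eta=1/(CL^n)$. The right side is then at least $W-C\varepsilon$. Whenever $W\ge(C+1)\varepsilon$, implication (14) applies to every maximizer, so $\dot W\le-\mu L^{-n}$ at almost every such time. Therefore

$$W(t)\le\max\{W(0)-\mu L^{-n}t,\ (C+1)\varepsilon\}.$$

Both bounds in (b) follow from (16) and $x_i=z_i-\varepsilon u_i$. ∎

**Corollary 1 (The factor $\sqrt n$).** *For one follower type, (F) implies (T). Let $\mathcal U=\bar u\,\mathbb B$ and $\mathcal D=\bar d\,\mathbb B$ with $\bar d>0$. Then Problem 1 is solvable if and only if $\bar u\ge\sqrt n\,\bar d$. Problem 2 is solvable if $\bar u>\sqrt n\,\bar d$ and is not solvable if $\bar u<\sqrt n\,\bar d$.*

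*Proof.* Apply Lemma 2 with $F=\Phi$. Every $p_k\notin V^\perp$ is a barrier for $V$, and at least one exists when $V\ne\{0\}$. Some combination of all the $p_k$ with positive coefficients is zero. Dropping its terms in $V^\perp$ leaves the required combination, so (F) implies (T).

For balls, (T) forces $\bar u\ge\sqrt n\,\bar d$ by Lemma 1(b). Conversely, take the coordinate vectors and their negatives, with the inputs $\bar u\sigma/\sqrt n$ for $\sigma\in\{-1,1\}^n$. They satisfy (F) when $\bar u\ge\sqrt n\,\bar d$, and they satisfy (T) strictly when this inequality is strict. ∎

*Remark 2.* The factor $\sqrt n$ is caused by missing information. A follower that knows its position $x$ relative to the reference can choose $u\in\mathcal U$ to minimize $x^\top u$. If $\mathcal D\subset\operatorname{int}\mathcal U$, then $|x|$ decreases at a uniform rate until it vanishes. For balls, this needs only $\bar u>\bar d$.

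In the next statement, a trapezoid is a convex quadrilateral with at least one pair of parallel sides.

**Corollary 2 (Planar actuators).** *Let $n=2$, with one follower type. Condition (F) holds if and only if $\mathcal D\subset P\subset\mathcal U$ for some triangle or parallelogram $P$. Condition (T) holds if and only if this is true for some triangle or trapezoid $P$.*

*Proof.* A minimal positively spanning family in the plane consists of three vectors or of two oppositely directed pairs [15]. If such a family satisfies (F), then

$$P=\{z:p_k^\top z\le h_{\mathcal D}(p_k)\text{ for all }k\}\tag{17}$$

is a triangle or parallelogram containing $\mathcal D$. At a vertex $z$, the vector $e=z-d^\circ$ has $p_k^\top e>0$ for both active normals. Any $u\in\Phi(e)$ therefore satisfies $p^\top u\ge p^\top z$ for all $p$ in the normal cone at $z$. Thus $h_{\mathcal U}\ge h_P$, that is, $P\subset\mathcal U$. Conversely, the sides of a triangle or parallelogram whose outer normals satisfy $p_k^\top e>0$ share a vertex, and this vertex secures those normals.

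Under (T), define $P$ as in (17) from the four ladder vectors. Since $p_1^-=-p_1^+$, it is a triangle or trapezoid, and Lemma 1(a) gives $P\subset\mathcal U$. Conversely, the suitably scaled outer normals of a trapezoid form a ladder, with the parallel sides listed first. Its vertices are corners. A triangle is the case in which one of the parallel sides is a point. ∎

## IV. Examples

The following examples are analytical consequences of Section III.

We first consider vehicles with speed limit $\bar u$ in a wind of speed at most $\bar d>0$. The componentwise law $u_i=(\bar u/\sqrt n)\operatorname{sgn}\beta_i$ attains the threshold for Problem 1. By Proposition 1, it also preserves a moving coordinate box with facet speeds at most $\nu$ when $\bar u\ge\sqrt n(\bar d+\nu)$.

A natural alternative is to project $\beta_i$ onto $\bar u\mathbb B$, which uses the whole actuator set. This law has $F(e)=\{\bar ue/|e|\}$ for $e\ne0$. For $n\ge2$ and any unit $q$, take $e$ nearly orthogonal to $q$ with $q^\top e>0$, and take $d=\bar dq/2$. The resulting velocity has $q^\top v<0$, so $V=\mathbb R^n$ has no blocking vector. By Steps 3 and 4 in the proof of Theorem 2, projection fails Problem 2 however small the wind is.

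Next, let $\mathcal D$ be a convex polygon with the origin in its interior, and let $\mathcal U=(1+\delta)\mathcal D$ with $\delta>0$. A follower that knows its position can always overcome this drift. For the network, Corollary 2 gives the following outcomes when $\delta$ is sufficiently small.

| Shape of $\mathcal D$ | Problem 1 | Problem 2 |
|---|---|---|
| Triangle or parallelogram | Solvable | Solvable |
| Any other trapezoid | Not solvable | Solvable |
| Any other convex polygon | Not solvable | Not solvable |

The positive entries use the vertices of $\mathcal U$, which satisfy the securing inequalities strictly. For the negative entries, polygons lying between $\mathcal D$ and $(1+\delta)\mathcal D$ converge to $\mathcal D$ as $\delta\to0$. Both polygon classes in Corollary 2 are closed under limits with nonempty interior.

Finally, consider two planar types with the same drift set $\mathbb B$. Their input sets are $[-1,1]^2$ and its rotation by $45^\circ$. Each type alone satisfies (F). A common family of normals would produce one polygon (17) inside both squares, and hence of area less than $4$. Every triangle or parallelogram containing the unit disk has area at least $4$. The mixed team therefore has no network-independent corridor, although each type has one separately.

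## V. Conclusions and Future Work

We characterized the coupled actuator sets that support safe coordination from aggregated relative measurements, under unknown drift and time-varying directed weights. When followers may be activated at any time, joint facet feasibility is equivalent to a network-independent corridor, and memory does not relax it. For identical settling controllers, the triangular condition decides robust coordination on individual networks, except when it holds only without slack. For centered Euclidean balls, both conditions give the factor $\sqrt n$.

The boundary case of Theorem 2 remains open. So do the thresholds for constant weights, for followers with a common clock, and for Problem 2 with unrestricted memory. It would also be useful to know how much communication is needed to recover the single-agent condition of Remark 2.
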